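# Exact Minimax Confidence Sets for Sparse Multivariate Normal Means from Global-Local Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interval estimation of $n$ normal mean vectors of fixed dimension $k$ and known covariance, of which at most $q_n=o(n)$ are non-zero. Each mean must be covered with probability at least $1-\alpha$, whatever its size. We show that the minimax total expected volume is
$$nV+\omega_kq_n\{\tfrac12\log(n/q_n)\}^{k/2}(1+o(1)),$$
where $V$ is Pratt's bound at the origin and $\omega_k$ is the volume of the unit ball. We also find the optimal second term for every configuration of the signals. Both bounds are attained, with exact finite-sample coverage, by calibrating the posterior of a global-local prior with tail index in $(0,1)$, such as the horseshoe. A fixed hyperprior with bounded support for the global parameter makes knowledge of $q_n$ unnecessary. Finally, if coverage is waived for non-zero means of norm below $\sqrt{2\log(n/q_n)}+b$, a total volume of order $q_n$ is attainable when $b>\Phi^{-1}(1-\alpha)$ and is not when $b<\Phi^{-1}(1-\alpha)$.

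## 1 Introduction

Point estimation of sparse normal means has an exact benchmark. When at most $q_n=o(n)$ of $n$ means are non-zero, Donoho et al. (1992) showed that the minimax squared error is $2q_n\log(n/q_n)(1+o(1))$. Ghosh and Chakrabarti (2017) proved that a class of global-local priors, including the horseshoe of Carvalho et al. (2010), attains this value. Qin and Ghosh (2023) carried both results over to multivariate means.

Interval estimation is less well understood. Van der Pas et al. (2017a) found that marginal horseshoe credible intervals, suitably inflated, cover very small and very large means but miss the medium ones. Qin and Ghosh (2023) give a similar division for multivariate credible sets. The medium range contains every fixed non-zero mean, so the failure is a serious one. This raises two questions. How small can individual confidence sets be under sparsity if every mean has to be covered? Can global-local priors produce the smallest sets?

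The closest earlier work concerns expected volume at one point or under one prior. Pratt (1961) found the least expected length of a confidence interval at the origin, and Brown et al. (1995) obtained the multivariate set, a limaçon. These sets grow without bound with the observation, so their maximum expected volume over a sparse class is infinite. Pratt (1963) minimized the prior expected length by inverting most powerful tests against the marginal distribution. Yu and Hoff (2018) called this construction "frequentist, assisted by Bayes", and observed that coverage remains exact when the prior for one mean is learned from the other observations. Farchione and Kabaila (2008) gave such an interval that reverts to the usual one for large observations. Cortinovis and Caron (2024) proved that a fixed univariate prior with polynomial tails, the horseshoe included, yields sets of bounded length. Evans et al. (2005) studied minimax expected length for a bounded parameter.

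We use the construction of Pratt and of Yu and Hoff. What is new is the minimax theory under sparsity and the proof that global-local priors attain its bounds.

We first find the asymptotic minimax volume. Its leading term is $n$ times Pratt's bound and is incurred even when all means are zero. The next term is the cost of the $q_n$ signals, and it plays the role that $2q_n\log(n/q_n)$ plays in point estimation. We obtain it with its exact constant for every $k$. We know of no earlier result that gives even its order. We also determine how this cost depends on the sizes of the signals.

We then show that calibrated global-local posteriors attain these bounds. This holds with the global parameter as a tuning parameter, and also in a hierarchical model that does not involve $q_n$. In the latter case a single procedure is optimal at all sparsity levels $q_n=o(n)$ and all signal sizes.

Our last result gives the minimax volume when coverage of the medium means is given up. It locates, up to an additive $o(1)$, how wide the uncovered range must be for the total volume to be of order $q_n$.

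Section 2.1 states the minimax volume and Section 2.2 treats global-local priors. Section 3 concerns the medium means, and Section 4 contains final remarks. Lemmas are proved in Appendix A and theorems in Appendix B.

## 2 Interval Estimation of Multivariate Normal Means

### 2.1 Asymptotic Minimax Volume under Nearly-Black Sparsity

Let $X_i\sim N_k(\theta_i,\Sigma)$, $i=1,\dots,n$, be independent, with $\Sigma$ known and positive definite. Write $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ and $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$. Let $\operatorname{vol}$ be Lebesgue measure divided by $(\det\Sigma)^{1/2}$, so that the Mahalanobis unit ball has volume $\omega_k=\pi^{k/2}/\Gamma(k/2+1)$. The nearly-black class $L_0[q_n]$ consists of all $\boldsymbol\theta$ with at most $q_n$ non-zero $\theta_i$.

Throughout, $k\ge1$ and $\alpha\in(0,1/2)$ are fixed, $1\le q_n=o(n)$, and
$$z=\Phi^{-1}(1-\alpha),\qquad \ell_n=\log(n/q_n),\qquad s_n=\sqrt{2\ell_n}.$$
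We write $r^2$ for the upper $\alpha$ point of $\chi^2_k$. The usual confidence ellipsoid has volume $\omega_kr^k$.

Consider families $C=(C_1,\dots,C_n)$ of jointly measurable random subsets of $\mathbb R^k$, each of which may depend on all the data. Let $\mathcal C_n$ be the class of families with
$$P_{\boldsymbol\theta}(\theta_i\in C_i)\ge1-\alpha\quad\text{for all }\boldsymbol\theta\text{ and all }i. \tag{1}$$
The size of a family is its total expected volume,
$$R(\boldsymbol\theta,C)=\sum_{i=1}^nE_{\boldsymbol\theta}\operatorname{vol}(C_i).$$
By the argument of Pratt (1961), each zero mean contributes at least
$$V=\int\Phi(z-\|\theta\|_\Sigma)\operatorname{vol}(d\theta)=\omega_kE(Z+z)_+^k,\qquad Z\sim N(0,1).$$
For $\alpha=0.05$ and $k=1,2,5,10$, the ratio of $V$ to the usual volume is about $0.85$, $0.62$, $0.20$ and $0.025$.

The contribution of a signal $\mu$ is governed by the set
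$$D_n(\mu)=\big\{\theta:\|\theta\|_\Sigma^2+\|\mu-\theta\|_\Sigma^2\le\min(\|\mu\|_\Sigma^2,\,2\ell_n)\big\}.$$
This is a possibly empty Mahalanobis ball centered at $\mu/2$, with volume
$$\psi_n(\mu)=\omega_k\Big\{\tfrac14\min\big(\|\mu\|_\Sigma^2,\;4\ell_n-\|\mu\|_\Sigma^2\big)_+\Big\}^{k/2}.$$
For $\boldsymbol\theta_0\in L_0[q_n]$, let $\Theta(\boldsymbol\theta_0)$ be the finite set obtained by permuting the $\theta_{0i}$ and replacing any number of them by zero. A procedure designed for $\Theta(\boldsymbol\theta_0)$ may use the values of all the possible signals.

**Theorem 1.** *As $n\to\infty$,*
$$\inf_{C\in\mathcal C_n}\ \sup_{\boldsymbol\theta\in L_0[q_n]}R(\boldsymbol\theta,C)=nV+\omega_kq_n\Big(\frac12\log\frac n{q_n}\Big)^{k/2}(1+o(1)). \tag{2}$$
*Moreover, uniformly in $\boldsymbol\theta_0\in L_0[q_n]$,*
$$\inf_{C\in\mathcal C_n}\ \max_{\boldsymbol\theta\in\Theta(\boldsymbol\theta_0)}R(\boldsymbol\theta,C)=nV+\sum_{i=1}^n\psi_n(\theta_{0i})+o(q_n\ell_n^{k/2}). \tag{3}$$

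**Remark 1.** The second term of (2) does not depend on $\alpha$. For $\|\mu\|_\Sigma\le s_n$, the ball $D_n(\mu)$ has the segment from $0$ to $\mu$ as a diameter. It is largest at $\|\mu\|_\Sigma=s_n$, and its volume vanishes only at $\|\mu\|_\Sigma=\sqrt2\,s_n$. Thus signals well above the threshold for point estimation still have a cost of the largest order. The lower bounds use (1) only on $L_0[q_n+1]$.

**Remark 2.** For $k=1$, the right side of (2) is $nV+q_n\sqrt{2\log(n/q_n)}(1+o(1))$. It is unchanged if the sets must be intervals. Indeed, define $z'$ by $\Phi(z')-\Phi(-s_n)=1-\alpha$ and use
$$[\min(0,X_i-z'),\max(0,X_i+z')]\cap[X_i-s_n,X_i+s_n],$$
a modified Pratt interval in the manner of Benjamini et al. (1998). For large $n$ it satisfies (1) and has length at most $s_n+z'$. Its expected length at zero is at most $V+2(z'-z)=V+O(q_n/n)$.

For $k\ge2$ the same truncation is not minimax. For large $X_i$ it retains half of a ball of radius $s_n$, which is $2^{k-1}$ times the optimal volume.

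### 2.2 Minimax Confidence Sets under Global-Local Priors

We consider the global-local model

- (i) $X_i\mid\theta_i\sim N_k(\theta_i,\Sigma)$, independently;
- (ii) $\theta_i\mid\lambda_i^2,\tau\sim N_k(0,\lambda_i^2\tau\Sigma)$, independently, where $0<\tau\le1$;
- (iii) the $\lambda_i^2$ are independent with a common probability density $\pi$.

The local density satisfies the following regularity assumption.

- (I) For some $0<a<1$ and $M<\infty$, $\pi(u)\le Mu^{-a-1}$ for all $u>0$, and $\pi(u)\ge M^{-1}u^{-a-1}$ for all $u\ge1$.

The horseshoe satisfies (I) with $a=1/2$. The Exponential-Inverse-Gamma prior of Qin and Ghosh (2023) is also included, since it corresponds to $\pi(u)=a(1+u)^{-a-1}$.

It is convenient to index the global parameter by $w=\tau^a\in(0,1]$. Let $f_w$ be the marginal density of $X_i$ given $w$. For a distribution $\nu$ on $(0,1]$, put $f_\nu=\int f_w\,\nu(dw)$. With $\phi_\theta$ the $N_k(\theta,\Sigma)$ density, define
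$$C_\nu(x)=\{\theta:f_\nu(x)\le c_\nu(\theta)\phi_\theta(x)\}, \tag{4}$$
where $c_\nu(\theta)$ is the smallest $1-\alpha$ quantile of $f_\nu(X)/\phi_\theta(X)$ under $X\sim N_k(\theta,\Sigma)$.

By Bayes' formula, $\phi_\theta(x)/f_\nu(x)$ is the ratio of the posterior density of $\theta$ to its prior density. So (4) keeps the values at which this ratio is large, with a cutoff calibrated at each $\theta$.

First let $\tau=\tau_n$ be a tuning parameter. We write $\widehat C_i^{\,T}=C_\nu(X_i)$ with $\nu$ the point mass at $\tau_n^a$.

**Theorem 2.** *Assume (I). Then $P_{\boldsymbol\theta}(\theta_i\in\widehat C_i^{\,T})=1-\alpha$ for all $n$, $i$ and $\boldsymbol\theta$. If $\tau_n^a=O(q_n/n)$ and $\log(1/\tau_n^a)/\ell_n\to1$, then uniformly in $\boldsymbol\theta_0\in L_0[q_n]$,*
$$R(\boldsymbol\theta_0,\widehat C^{\,T})\le nV+\sum_{i=1}^n\psi_n(\theta_{0i})+o(q_n\ell_n^{k/2}). \tag{5}$$
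*Consequently $\widehat C^{\,T}$ attains both (2) and (3).*

Qin and Ghosh (2023) use $\tau_n^a=(q_n/n)^{1+\epsilon_n}$, with $\epsilon_n=1/\log\ell_n$, for minimax point estimation. This choice meets the conditions of Theorem 2.

Next we put a prior on the global parameter, independent of the $\lambda_i^2$.

- (II) The prior density of $w=\tau^a$ does not depend on $n$, and is bounded away from $0$ and $\infty$ on $(0,1]$.

For the horseshoe, $w$ is the usual global scale. Thus (II) allows the uniform prior and the half-Cauchy prior truncated to $(0,1]$.

Let $\nu_i$ be the posterior distribution of $w$ given $X_{-i}=(X_l)_{l\ne i}$, and put $\widehat C_i^{\,H}=C_{\nu_i}(X_i)$. The ratio used in (4) is now that of the marginal posterior densities of $\theta_i$ with and without $X_i$.

**Theorem 3.** *Assume (I) and (II).*

*(a) For all $n$, $i$ and $\boldsymbol\theta$, $\;P_{\boldsymbol\theta}(\theta_i\in\widehat C_i^{\,H}\mid X_{-i})=1-\alpha$.*

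*(b) There is a constant $K$, depending only on $k$, $\alpha$ and the priors, such that in every sample, if $\|X_i\|_\Sigma$ is the $j$th largest of the $n$ norms, then*
$$\operatorname{vol}(\widehat C_i^{\,H})\le\omega_k\Big(\sqrt{\tfrac12\log(n/j)}+K\Big)^k.$$

*(c) For every sequence $1\le q_n=o(n)$, inequality (5) holds for $\widehat C^{\,H}$, uniformly in $\boldsymbol\theta_0\in L_0[q_n]$. Consequently $\widehat C^{\,H}$ attains both (2) and (3) without knowledge of $q_n$.*

## 3 Confidence Sets without Coverage of the Medium Means

Credible sets under global-local priors are very small at the zero means, and they miss the medium means. We now quantify this exchange for arbitrary procedures.

For $t\ge0$, let $\mathcal C_n(t)$ be the class of families for which (1) is required only when $\theta_i=0$ or $\|\theta_i\|_\Sigma\ge t$. Define
$$R_n(t)=\inf_{C\in\mathcal C_n(t)}\ \sup_{\boldsymbol\theta\in L_0[q_n]}R(\boldsymbol\theta,C),$$
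$$V(t)=\int_{\|\theta\|_\Sigma\ge t}\Phi(z-\|\theta\|_\Sigma)\operatorname{vol}(d\theta),\qquad \psi_{n,t}(\mu)=\operatorname{vol}\{\theta\in D_n(\mu):\|\theta\|_\Sigma\ge t\}.$$
A family $C\in\mathcal C_n$ gives a family $C(t)\in\mathcal C_n(t)$ through
$$C_i(t)=\{0\}\cup\{\theta\in C_i:\|\theta\|_\Sigma\ge t\}.$$

**Theorem 4.** *(a) Uniformly in $t\ge0$,*
$$R_n(t)=nV(t)+q_n\sup_\mu\psi_{n,t}(\mu)+o(q_n\ell_n^{k/2}).$$
*To this accuracy, $R_n(t)$ is attained by $\widehat C^{\,T}(t)$ and $\widehat C^{\,H}(t)$, under the assumptions of Theorems 2 and 3 respectively.*

*(b) Let $t_n=\sqrt{2\log(n/q_n)}+b$ with $b$ fixed.*

- *If $b<z$, then $R_n(t_n)/(q_n\ell_n^A)\to\infty$ for every fixed $A$.*
- *If $b>z$, then $\omega_kr^kq_n\le R_n(t_n)=O(q_n)$.*
- *If $b>r$, then $R_n(t_n)=\omega_kr^kq_n(1+o(1))$.*

For $k=1$ the second term in (a) is $q_n(s_n-t)_+$. In (b), note that $r>z$. The value $\omega_kr^kq_n$ is the volume used by an oracle who knows which means are zero and reports the usual ellipsoid for the others.

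Part (b) shows that failure on medium means is not a defect peculiar to global-local priors. No procedure with total volume $O(q_n)$ on $L_0[q_n]$ can guarantee coverage for all norms above $s_n+b$ when $b<z$. Ning and Cheng (2020) obtain related signal-strength requirements for simultaneous confidence sets of sparse scalar means.

## 4 Final Remarks

Interval estimation of sparse normal means has an exact minimax theory, and global-local priors attain its bounds while covering means of every size. The sets (4) are computed from the posterior, but it is their frequentist coverage that equals $1-\alpha$. We make no claim about their posterior probability, convexity or connectedness. The results assume that $k$ is fixed and $\Sigma$ is known. Tail indices $a\ge1$ and hyperpriors with unbounded support are not treated.

## Appendix A Lemmas

The map $x\mapsto\Sigma^{-1/2}x$ reduces every statement to $\Sigma=I$, which we assume from now on. We write $|x|$ for the Euclidean norm, $\phi=\phi_0$, and $B(x,\rho)$ for a closed ball. The letter $K$ denotes a positive constant that may change from line to line and depends only on $k$, $\alpha$ and the priors. Put
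$$p=k+2a,\qquad \beta=(k-2)_+/2,\qquad h(x)=|x|^2(1+|x|)^{-p-2},$$
$$L(w)=\log(e/w),\qquad \eta(w)=wL(w)^{\beta-a}\log\{eL(w)\}.$$
For $\rho\ge0$, let
$$D(x,\rho)=\{\theta:|\theta|^2+|x-\theta|^2\le\rho^2\}=\{\theta:|\theta-x/2|^2\le\rho^2/2-|x|^2/4\},$$
and let $D(x,\rho)$ be empty for $\rho<0$. Thus $D_n(\mu)=D(\mu,|\mu|\wedge s_n)$.

We repeatedly use the identity $E\operatorname{vol}(C)=\int P(\theta\in C)\,d\theta$ of Ghosh (1961) and Pratt (1961), which is an instance of Fubini's theorem.

### A.1 Lemmas for a Given Distribution of the Global Parameter

In this subsection, (I) holds, $\nu$ is any distribution on $(0,1]$, $w$ is its mean, and $L=L(w)\ge1$. No constant depends on $\nu$.

**Lemma 1.** *There is $K_0\ge1$ such that $f_\nu=m_\nu(\phi+wg_\nu)$, where*
$$e^{-K_0w}\le m_\nu\le1,\qquad K_0^{-1}h\le g_\nu\le K_0h.$$
*Moreover, $P_\theta(\theta\in C_\nu(X))=1-\alpha$ for every $\theta$.*

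*Proof.* First let $\nu$ be the point mass at $w=\tau^a$, and put $v=\tau\lambda^2$. The density of $v$ is at most $Mwv^{-a-1}$ everywhere, and at least $M^{-1}wv^{-a-1}$ for $v\ge1$. Set
$$m_w=E(1+v)^{-k/2}\ge E(1+\lambda^2)^{-k/2}>0.$$
Then
$$f_w(x)-m_w\phi(x)=E\big[(1+v)^{-k/2}\phi(x)(e^Q-1)\big],\qquad Q=\frac{|x|^2v}{2(1+v)}.$$

For $v\le1$, we have $0\le\phi(x)(e^Q-1)\le Kv|x|^2e^{-|x|^2/4}$. Since $a<1$, this range contributes at most $Kwh(x)$.

For $v>1$,
$$\phi(x)(e^Q-1)=\phi(0)e^{-|x|^2/\{2(1+v)\}}(1-e^{-Q}),$$
and $|x|^2/4\le Q\le|x|^2/2$. So $1-e^{-Q}$ lies between constant multiples of $|x|^2/(1+|x|)^2$. Also,
$$\int_1^\infty v^{-k/2-a-1}e^{-|x|^2/\{2(1+v)\}}\,dv$$
lies between constant multiples of $(1+|x|)^{-p}$. For the upper bound use $1+v\le2v$. For the lower bound restrict $v$ to $[(1+|x|)^2,2(1+|x|)^2]$. This proves the bounds on $g_w$. Integrating $f_w$ gives $1/m_w=1+w\int g_w\le1+Kw$.

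For general $\nu$, take $m_\nu=\int m_u\,\nu(du)$ and $g_\nu=(m_\nu w)^{-1}\int m_uug_u\,\nu(du)$. The bounds follow from Jensen's inequality and the uniform lower bound on $m_u$, after enlarging $K_0$.

Finally, $f_\nu/\phi_\theta$ is a mixture of the exponential functions $x\mapsto\phi_\vartheta(x)/\phi_\theta(x)$, where $\vartheta$ has a Lebesgue density. It is therefore strictly convex, and it takes any given value only on a Lebesgue null set. Its distribution under $P_\theta$ is thus continuous, which gives exact coverage. ∎

Dividing $f_\nu$ by $m_\nu$ only rescales the cutoff. With $g=g_\nu$ and $c=c_\nu/m_\nu$, the acceptance regions are
$$A(\theta)=\{x:\theta\in C_\nu(x)\}=\{x:\phi(x)+wg(x)\le c(\theta)\phi_\theta(x)\}.$$

**Lemma 2.** *We have $c(\theta)\le K$ for all $\theta$. For every $x$, with $\rho=|x|\wedge\sqrt{2L}$,*
$$C_\nu(x)\subset B(x,K)\cup D(x,\rho+K). \tag{6}$$
*In particular, $C_\nu(x)\subset B(0,|x|+K)$ and $\operatorname{vol}C_\nu(x)\le\omega_k(\rho/2+K)^k$.*

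*Proof.* The ball $B(\theta,r)$ has $P_\theta$-probability $1-\alpha$. So $c(\theta)$ is at most the supremum of $(\phi+wg)/\phi_\theta$ over that ball, and
$$c(\theta)\le K\big\{e^{-(|\theta|-r)_+^2/2}+w(1+|\theta|)^{-p}\big\}\le K. \tag{7}$$
Lemma 1, together with the lower bound for $\phi$ on the unit ball, gives
$$\phi(x)+wg(x)\ge\max\{\phi(x),\,K^{-1}w(1+|x|)^{-p}\}. \tag{8}$$

Let $\theta\in C_\nu(x)$. If the second term in braces in (7) is the larger one, then (8) gives
$$e^{|x-\theta|^2/2}\le K\Big(\frac{1+|x|}{1+|\theta|}\Big)^p\le K(1+|x-\theta|)^p.$$
Hence $|x-\theta|\le K$.

If the first term is the larger one, then (8) gives
$$(|\theta|-r)_+^2+|x-\theta|^2\le\min\{|x|^2,\;2L+2p\log(1+|x|)\}+K.$$
Put $N=(|\theta|^2+|x-\theta|^2)^{1/2}$. It exceeds the square root of the left side by at most $r$. Since $N\ge|x|/\sqrt2$, it follows that $|x|\le K\sqrt L$. Therefore $\{2L+2p\log(1+|x|)\}^{1/2}\le\sqrt{2L}+K$, and so $N\le\rho+K$. This proves (6).

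The inclusion in $B(0,|x|+K)$ follows from $|\theta|\le N$. Since $\rho\le|x|$, the squared radius of $D(x,\rho+K)$ is at most $(\rho+K)^2/2-\rho^2/4\le(\rho/2+K)^2$. This gives the volume bound. ∎

The next lemma bounds the loss at a zero mean relative to Pratt's set. The power of $L$ in the bound is important for the hierarchical model, where we can only bound $w$ by a multiple of $(q_n/n)\ell_n^a$.

**Lemma 3.** *We have*
$$\int\{P_0(A(\theta))-\Phi(z-|\theta|)\}_+\,d\theta\le K\eta(w).$$

*Proof.* By Lemma 2, $A(\theta)\subset\{x:|x|\ge|\theta|-K_1\}$ for a constant $K_1$. Since $P_0(|X|\ge y)\le Ke^{-y^2/4}$, the range $|\theta|>3\sqrt L+K_1$ contributes at most $Ke^{-2L}\le K\eta(w)$.

Now fix $0<|\theta|\le3\sqrt L+K_1$. Put $\bar\theta=\theta/|\theta|$, $c=c(\theta)$, $A=A(\theta)$ and $\Delta=c\phi_\theta-\phi$, so that $A=\{\Delta\ge wg\}$. The half-space $H=\{x:\bar\theta^Tx\ge|\theta|-z\}$ satisfies $P_\theta(H)=1-\alpha=P_\theta(A)$ and $P_0(H)=\Phi(z-|\theta|)$. Hence
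$$P_0(A)-P_0(H)=\int(1_H-1_A)\Delta\le\int\Delta\,1\{0\le\Delta<wg\}. \tag{9}$$
Let $T=L^4$. We split the last integral into two regions.

*The region $\phi\ge Twg$.* For some $\xi$ depending on $\theta$,
$$\Delta(x)=\phi(x)\big\{e^{|\theta|(\bar\theta^Tx-\xi)}-1\big\}.$$
So in this region $0\le\Delta<wg$ implies $0\le\bar\theta^Tx-\xi\le1/(T|\theta|)$. The function $(1+|x|)^{-p}$ is integrable, and its integrals over hyperplanes are uniformly bounded. The contribution to (9) is therefore at most
$$Kw\min\{1,(T|\theta|)^{-1}\}\le Kw(T|\theta|)^{-1/2}.$$
Its integral over $|\theta|\le3\sqrt L+K_1$ is at most $KwL^{k/2-2}\le K\eta(w)$.

*The region $\phi<Twg$.* Here $\phi(x)\le KL^4w\le Ke^{-L/2}$, which implies $(1+|x|)^2\ge L/K$. Hence $wg(x)\le y:=KwL^{-p/2}$. On the set in (9), we then have
$$\Delta\le\min(y,c\phi_\theta),\qquad c\phi_\theta=\Delta+\phi\le(1+T)y.$$
For $j\ge0$, consider the shell on which
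$$e^{-j-1}(1+T)y<c\phi_\theta\le e^{-j}(1+T)y.$$
It has the form $\{x:\sigma\le|x-\theta|^2/2<\sigma+1\}$, and $\sigma\le j+KL$ because $c\le K$. So its volume is at most $K(j+L)^\beta$. The contribution to (9) is thus at most
$$Ky\sum_{j\ge0}\min\{1,(1+T)e^{-j}\}(j+L)^\beta\le KyL^\beta\log(eL).$$
The range of $\theta$ has volume at most $KL^{k/2}$, and $p/2=k/2+a$. The integral over $\theta$ is therefore at most $K\eta(w)$. ∎

### A.2 Lemmas for the Hierarchical Model

In this subsection, (I) and (II) hold. Let $\bar w_i=E(w\mid X_{-i})$ be the mean of $\nu_i$. Put $\zeta_j=\sqrt{2\log(n/j)}$. These thresholds are familiar from adaptive point estimation (Abramovich et al., 2006).

**Lemma 4.** *In every sample, if $|X_i|$ is the $j$th largest norm, with ties broken arbitrarily, then*
$$|X_i|\wedge\sqrt{2L(\bar w_i)}\le(|X_i|\wedge\zeta_j)+K.$$

*Proof.* Let $0<\epsilon\le1/(2K_0^2)$ be a constant to be fixed below. If $|x|=\zeta_j+y$ with $y\ge p$, then $(1+\zeta_j)^p\le e^{y\zeta_j}$, and so
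$$\frac{\phi(x)}{h(x)}\le K(1+|x|)^pe^{-|x|^2/2}\le K\,\frac jn\,(1+y)^pe^{-y^2/2}.$$
Hence there is $K_\epsilon$ such that $\phi(x)\le\epsilon(j/n)h(x)$ whenever $|x|\ge\zeta_j+K_\epsilon$.

If $|X_i|<\zeta_j+K_\epsilon$, the conclusion is immediate. Otherwise, at least $j-1$ of the observations in $X_{-i}$ have norm at least $\zeta_j+K_\epsilon$.

Take $w\le\epsilon j/n$ and $j/(2n)\le w'\le j/n$. By Lemma 1, $wg_w\le w'g_{w'}$, so
$$f_w(x)/f_{w'}(x)\le e^{K_0j/n}\quad\text{for all }x.$$
For $|x|\ge\zeta_j+K_\epsilon$, the bound improves to $4K_0^2\epsilon\,e^{K_0j/n}$. Thus the likelihood ratio of $w$ to $w'$ based on $X_{-i}$ is at most $e^{K_0j}(4K_0^2\epsilon)^{j-1}$.

By (II), the ratio of the prior probabilities of the two ranges is at most $K\epsilon$. Therefore
$$\nu_i((0,\epsilon j/n])\le(K\epsilon)^j,$$
with $K$ independent of $\epsilon$. Fix $\epsilon$ so that $K\epsilon\le1/2$. Then $\bar w_i\ge\epsilon j/(2n)$, and hence $\sqrt{2L(\bar w_i)}\le\zeta_j+K$. ∎

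The next proof shows that the posterior of $w$ does not go far above $(q/n)\{\log(n/q)\}^a$. For the univariate horseshoe this is the scale identified by van der Pas et al. (2017b). We need a moment bound that also holds for bounded $q$.

**Lemma 5.** *If $1\le q\le n/4$ and $\boldsymbol\theta_0\in L_0[q]$, then for every $i$,*
$$E_{\boldsymbol\theta_0}\eta(\bar w_i)\le K\,\frac qn\,L(q/n)^\beta\log\{eL(q/n)\}.$$

*Proof.* Put $\delta(w)=wL(w)^{-a}$. Both $\delta(w)$ and $\delta(w)/w$ are increasing. Define $w_0$ by $\delta(w_0)=q/n$, so that $q/n\le w_0<1$. For $j\ge0$ let
$$w_j=2^jw_0,\qquad B_j=(w_j,2w_j]\cap(0,1],\qquad B_*=[w_0/2,w_0].$$
We consider only non-empty $B_j$.

Let $I$ be the set of $l\ne i$ with $\theta_{0l}=0$. Then $n/2\le|I|\le n$. Let $Z_j$ and $Z_*$ be the averages of $\prod_{l\in I}f_w(X_l)/\phi(X_l)$ under the prior of $w$ conditioned on $B_j$ and $B_*$, respectively.

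By Lemma 1, $f_w/f_{w'}\le K2^j$ for $w\in B_j$ and $w'\in B_*$. Applying this to the at most $q$ remaining observations, and using (II), we get
$$\nu_i(B_j)\le(K2^j)^{q+1}Z_j/Z_*. \tag{10}$$

We first bound the denominator. Lemma 1 gives
$$\frac{(f_w-\phi)^2}{f_w}\le K\{w^2\phi+\min(w^2h^2/\phi,\,wh)\}.$$
Splitting the integral at $|x|^2=L(w)$ yields
$$\int\frac{\phi^2}{f_w}-1=\int\frac{(f_w-\phi)^2}{f_w}\le K\{w^{3/2}+wL(w)^{-a}\}\le K\delta(w).$$
By Jensen's inequality,
$$EZ_*^{-1}\le\sup_{w\in B_*}\Big(\int\frac{\phi^2}{f_w}\Big)^{|I|}\le e^{Kq}. \tag{11}$$

For the numerator, let $S=\{x:|x|^2>K_2L(w_j)\}$ with $K_2\ge1$. For $w\in B_j$,
$$F_w:=\int_Sf_w\ge K^{-1}K_2^{-a}\delta(w_j),\qquad P_0(S)\le Ke^{-K_2L(w_j)/4},$$
where $K$ does not depend on $K_2$. Fix $K_2$ so large that $P_0(S)\le F_w/4$ for all such $j$ and $w$. With $U=\prod_{l\in I}\{1+1_S(X_l)\}$, the Cauchy-Schwarz inequality gives
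$$(EZ_j^{1/2})^2\le EU\cdot E(Z_j/U)\le\sup_{w\in B_j}\big[\{1+P_0(S)\}(1-F_w/2)\big]^{|I|}\le e^{-2^jq/K}. \tag{12}$$
The last step uses $\delta(w_j)\ge2^jq/n$.

Since $\nu_i(B_j)\le\nu_i(B_j)^{1/3}$, Hölder's inequality and (10)–(12) give
$$E\nu_i(B_j)\le(K2^j)^{(q+1)/3}(EZ_j^{1/2})^{2/3}(EZ_*^{-1})^{1/3}\le\exp\big[q\{K(j+1)-2^j/K\}\big].$$
For $j$ larger than a constant, this is at most $\exp\{-2^j/(2K)\}$, whatever the value of $q\ge1$. Consequently
$$E\bar w_i^2\le w_0^2\Big\{1+\sum_j4^{j+1}E\nu_i(B_j)\Big\}\le Kw_0^2.$$

Finally, let $y=w/w_0$. Both $L(w)/L(w_0)$ and its reciprocal are at most $1+|\log y|$. Hence
$$\eta(w)/\eta(w_0)\le y(1+|\log y|)^{|\beta-a|+1}\le K(1+y^2).$$
It follows that
$$E\eta(\bar w_i)\le K\eta(w_0)=K(q/n)L(w_0)^\beta\log\{eL(w_0)\}.$$
Since $L(w_0)\le L(q/n)$, the lemma follows. ∎

### A.3 Lemmas for the Minimax Bounds

**Lemma 6.** *If $0<b\le s$, $0\le\rho\le s$, $|x-x'|\le b$ and $|\rho-\rho'|\le b$, then the symmetric difference of $D(x,\rho)$ and $D(x',\rho')$ has volume at most $Ks^k\sqrt{b/s}$.*

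*Proof.* If $|x|\ge4s$, both sets are empty. Otherwise, regard an empty set as a ball of radius zero. The centers differ by at most $b/2$ and the squared radii by at most $Ksb$. So the radii differ by at most $K\sqrt{sb}$. Both radii are at most $2s$, and the bound follows. ∎

The last lemma shows that a point well inside $D_n(\mu)$ cannot be excluded at the signal $\mu$ without an offsetting loss at the origin.

**Lemma 7.** *Let $\theta\ne0$, and let $\chi:\mathbb R^k\to[0,1]$ satisfy $\int\chi\phi_\theta\ge1-\alpha$. Then*
$$\int\chi\phi\ge\Phi(z-|\theta|). \tag{13}$$
*Suppose further that $s,b,\epsilon>0$ satisfy $e^{b^2/2}\ge2\max(1,\epsilon e^{s^2/2})$, and that $\theta\in D(\mu,(|\mu|\wedge s)-b)$. Then*
$$\int\chi\phi+\epsilon\int\chi\phi_\mu\ge\Phi(z-|\theta|)+\epsilon P_0(|X|\le b). \tag{14}$$

*Proof.* Let $c_0=\exp(z|\theta|-|\theta|^2/2)$. The set $H=\{c_0\phi_\theta\ge\phi\}$ is the half-space in the proof of Lemma 3. Since $\int(\chi-1_H)\phi_\theta\ge0$,
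$$\int\chi\phi-\Phi(z-|\theta|)\ge\int(\chi-1_H)(\phi-c_0\phi_\theta)\ge\int(1-\chi)(c_0\phi_\theta-\phi)_+. \tag{15}$$
This proves (13).

For (14), put $N=(|\theta|^2+|\mu-\theta|^2)^{1/2}$, so that $N+b\le|\mu|\wedge s$. At $x=\mu+y$ with $|y|\le b$,
$$\log\frac{c_0\phi_\theta(x)}{\phi(x)}=\frac{|\mu|^2-N^2}2+\theta^Ty+z|\theta|\ge\frac{(N+b)^2-N^2}2-Nb=\frac{b^2}2,$$
$$\log\frac{c_0\phi_\theta(x)}{\phi_\mu(x)}=-\frac{N^2}2-(\mu-\theta)^Ty+z|\theta|\ge-\frac{N^2}2-Nb\ge\frac{b^2-s^2}2.$$
Therefore $c_0\phi_\theta-\phi\ge c_0\phi_\theta/2\ge\epsilon\phi_\mu$ on $B(\mu,b)$. So the right side of (15) is at least $\epsilon\int_{B(\mu,b)}(1-\chi)\phi_\mu$. Adding $\epsilon\int\chi\phi_\mu$ gives (14). ∎

## Appendix B Proofs of the Main Theorems

Write $q=q_n$, $\ell=\ell_n$ and $s=s_n$. We prove the bounds for general $t\ge0$, since Theorem 4 needs them in that form. All $o(\cdot)$ terms are uniform in $t$ and in $\boldsymbol\theta_0\in L_0[q]$.

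### B.1 Proofs of Theorems in Section 2

*Proof of Theorem 1.* We show that every $C\in\mathcal C_n(t)$ satisfies
$$\max_{\boldsymbol\theta\in\Theta(\boldsymbol\theta_0)}R(\boldsymbol\theta,C)\ge nV(t)+\sum_{i=1}^n\psi_{n,t}(\theta_{0i})-o(qs^k), \tag{16}$$
with a remainder that does not depend on $C$. We use a version of the independent-blocks prior (see Mukherjee and Johnstone, 2015) in which a block may be empty.

Let $m=\lfloor n/q\rfloor$ and $\gamma=1/s$. Assign disjoint blocks of $m$ indices to the non-zero entries of $\boldsymbol\theta_0$, one block to each entry. The blocks are filled independently. In the block of an entry $\mu$, all means are zero with probability $\gamma$. Otherwise, one uniformly chosen mean equals $\mu$ and the rest are zero. All means outside the blocks are zero. This prior is supported on $\Theta(\boldsymbol\theta_0)$.

Consider any parameter with $\theta_i=0$. For $|\theta|\ge t$, the function $x\mapsto P(\theta\in C_i\mid X_i=x)$ satisfies the first hypothesis of Lemma 7. This is because the distribution of $X_{-i}$ does not depend on $\theta_i$. Integrating (13) gives
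$$E\operatorname{vol}(C_i)\ge V(t). \tag{17}$$

Now let $i$ belong to the block of $\mu$, and put $\epsilon=(1-\gamma)/(m\gamma)$. The block is empty with probability $\gamma$, and its signal is at $i$ with probability $\gamma\epsilon$. In these two cases $X_{-i}$ has the same distribution. Let $\chi_\theta(x)$ be the probability that $\theta\in C_i$ when $X_i=x$ and $X_{-i}$ has this distribution. Then $\int\chi_\theta\phi_\theta\ge1-\alpha$ for $|\theta|\ge t$.

In the remaining case the signal is elsewhere in the block, and (17) applies. So the prior average of $E\operatorname{vol}(C_i)$ is at least
$$\gamma\int_{|\theta|\ge t}\Big(\int\chi_\theta\phi+\epsilon\int\chi_\theta\phi_\mu\Big)d\theta+(1-\gamma-\gamma\epsilon)V(t).$$

Take $b=\sqrt s$. Since $\epsilon e^{s^2/2}\le2s$, the condition on $b$ in Lemma 7 holds for large $n$. By (13) and (14), the last display is at least
$$(1-\gamma\epsilon)V(t)+\gamma\epsilon\,P_0(|X|\le b)\operatorname{vol}\{\theta\in D(\mu,(|\mu|\wedge s)-b):|\theta|\ge t\}.$$
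By Lemma 6, the volume here is $\psi_{n,t}(\mu)-o(s^k)$. Also $m\gamma\epsilon=1-\gamma\to1$, $P_0(|X|\le b)\to1$ and $\psi_{n,t}\le Ks^k$. The block therefore contributes at least
$$mV(t)+\psi_{n,t}(\mu)-o(s^k).$$
Summing over blocks, and using (17) for the other indices, proves (16).

For $t=0$, (16) is the lower bound in (3). The maximum of $\psi_n$ is $\omega_k(\ell/2)^{k/2}$, attained at $|\mu|=s$. Taking $q$ signals of this norm gives the lower bound in (2). The matching upper bounds follow from Theorem 2, applied to the horseshoe with $\tau_n^a=q/n$. ∎

*Proof of Theorem 2.* Exact coverage is part of Lemma 1. We show that
$$R(\boldsymbol\theta_0,\widehat C^{\,T}(t))\le nV(t)+\sum_{i=1}^n\psi_{n,t}(\theta_{0i})+o(qs^k). \tag{18}$$

Let $w=\tau_n^a$. By Lemma 3, each zero mean contributes at most $V(t)+K\eta(w)$. Since $w=O(q/n)$, $L(w)/\ell\to1$ and $\beta<k/2$, we have $n\eta(w)=o(qs^k)$.

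For the non-zero means, consider the sets
$$G_n(x)=B(x,K)\cup D(x,(|x|\wedge s)+b_n),$$
where $b_n\ge0$ is any deterministic sequence with $b_n=o(s)$. Their volumes are at most $Ks^k$ for large $n$. If $X\sim N_k(\mu,I)$, then $|X-\mu|\le\sqrt s$ with probability tending to one. On this event, apply Lemma 6 with $b=\sqrt s+b_n$. We obtain, uniformly in $\mu$ and $t$,
$$E_\mu\operatorname{vol}\{\theta\in G_n(X):|\theta|\ge t\}\le\psi_{n,t}(\mu)+o(s^k). \tag{19}$$

By Lemma 2, $\widehat C_i^{\,T}\subset G_n(X_i)$ with $b_n=K+|\sqrt{2L(w)}-s|=o(s)$. Summing (19) over the non-zero means proves (18), and $t=0$ gives (5).

The sum in (5) is at most $\omega_kq(\ell/2)^{k/2}$. It is also unchanged by permutations and does not increase when means are replaced by zero. Hence $\widehat C^{\,T}$ attains (2) and (3). ∎

*Proof of Theorem 3.* The distribution $\nu_i$ depends only on $X_{-i}$, which is independent of $X_i$ under every $P_{\boldsymbol\theta}$. So (a) follows from Lemma 1. Part (b) follows from Lemmas 2 and 4.

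For (c), we prove (18) with $\widehat C^{\,H}$ in place of $\widehat C^{\,T}$. If $\theta_{0i}=0$, apply Lemma 3 conditionally on $X_{-i}$, and then Lemma 5. The zero means together contribute at most
$$nV(t)+Kq(1+\ell)^\beta\log\{e(1+\ell)\}=nV(t)+o(qs^k).$$

For the non-zero means, rank all $n$ observations by decreasing norm. By (b), in every sample the sets of rank $j<q/\ell$ have total volume at most
$$K\int_0^{q/\ell}\{1+\log(n/y)\}^{k/2}\,dy\le K\,\frac q\ell\,\{1+\log(n\ell/q)\}^{k/2}=o(qs^k).$$
If $X_i$ has rank $j\ge q/\ell$, then $\zeta_j^2\le s^2+2\log\ell$, so $\zeta_j\le s+1$ for large $n$. Lemmas 2 and 4 then give $\widehat C_i^{\,H}\subset G_n(X_i)$ with $b_n$ constant. Thus, in every sample,
$$\sum_{i:\theta_{0i}\ne0}\operatorname{vol}\widehat C_i^{\,H}(t)\le\sum_{i:\theta_{0i}\ne0}\operatorname{vol}\{\theta\in G_n(X_i):|\theta|\ge t\}+o(qs^k).$$
Taking expectations and using (19) completes the proof. ∎

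### B.2 Proof of the Theorem in Section 3

*Proof of Theorem 4.* For the lower bound in (a), apply (16) with $q$ copies of an arbitrary $\mu$, and take the supremum over $\mu$. The upper bound is (18), which was proved for both $\widehat C^{\,T}$ and $\widehat C^{\,H}$.

We turn to (b), where constants may also depend on $b$.

Suppose $b<z$. Choose $b<b'<z$ and put $d=z-b'>0$. Restricting the integral $V(t_n)$ to $s+b\le|\theta|\le s+b'$ gives, for large $n$,
$$nV(t_n)\ge K^{-1}n\Phi(d-s)\ge K^{-1}qs^{-1}e^{ds}.$$
Together with (a), this proves the first assertion.

Suppose $b>z$, and choose $z<b'<b$. For $|\theta|\ge t_n$, include $\theta$ in $C_i$ exactly when
$$\theta^T(X_i-\theta)/|\theta|\ge-b'\quad\text{and}\quad|X_i-\theta|\le\rho.$$
Also include the point $0$. Since $\Phi(b')>1-\alpha$, this family belongs to $\mathcal C_n(t_n)$ for a sufficiently large constant $\rho$. Each set has volume at most $\omega_k\rho^k$. At a zero mean, its expected volume is at most
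$$\int_{|\theta|\ge s+b}\Phi(b'-|\theta|)\,d\theta\le Ks^ke^{-(s+b-b')^2/2}=o(q/n).$$
Hence $R_n(t_n)\le\omega_k\rho^kq+o(q)$. If $b>r$, we may take $b'=\rho=r$.

It remains to show that $R_n(t)\ge\omega_kr^kq$ for all $n$ and $t$. This is the classical minimax argument for the usual ellipsoid. Let $\theta_1,\dots,\theta_q$ be independent and uniform on a cube $Q\subset\{|\theta|\ge t\}$, and let the other means be zero. Fix $i\le q$, and let $\bar R$ be the prior average of $E\operatorname{vol}(C_i)$. Put $\chi_\theta(x)=P(\theta\in C_i\mid X_i=x)$ and $F(x)=\int_Q\phi_\theta(x)\,d\theta$. Then
$$\bar R=\frac1{\operatorname{vol}(Q)}\iint\chi_\theta(x)F(x)\,dx\,d\theta.$$
Let $c_*$ be the value of $\phi$ on the sphere of radius $r$. Coverage on $Q$ gives
$$1-\alpha\le\frac1{\operatorname{vol}(Q)}\int_Q\int\chi_\theta\phi_\theta\,dx\,d\theta\le c_*\bar R+\frac1{\operatorname{vol}(Q)}\int_Q\int\{\phi(y)-c_*F(\theta+y)\}_+\,dy\,d\theta.$$
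Let the side of $Q$ tend to infinity. For each fixed $y$, $F(\theta+y)\to1$ in probability when $\theta$ is uniform on $Q$. By dominated convergence, the last term tends to
$$\int(\phi-c_*)_+=1-\alpha-c_*\omega_kr^k.$$
So $\liminf\bar R\ge\omega_kr^k$. Summing over $i\le q$ completes the proof. ∎
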